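\documentclass[envcountsame]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\emp}{\mathtt{emp}}
\newcommand{\ls}{\mathtt{ls}}
\newcommand{\myfalse}{\mathtt{false}}
\newcommand{\st}{\mathfrak{s}}
\newcommand{\hp}{\mathfrak{h}}
\newcommand{\Loc}{\mathcal{L}}
\newcommand{\sid}{\mathcal{R}}
\newcommand{\sidQ}{\mathcal{Q}}
\newcommand{\thy}{\mathcal{T}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\dom}[1]{\mathit{dom}(#1)}
\newcommand{\locs}[1]{\mathit{loc}(#1)}
\newcommand{\Sep}{\mathop{\mbox{\Large$*$}}}
\newcommand{\edge}{\rightsquigarrow}
\renewcommand{\vec}[1]{\mathbf{#1}}

\begin{document}

\title{Eliminating Equality in Separation Logic With Theory Reasoning:
Impossible in General, Polynomial for Anchored Sequents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Echenim and Peltier state that, over any theory of locations, equations and
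disequations can be removed in exponential time from entailments whose
inductive rules are progressing, connected and established. We show that no
algorithm does this, whatever its running time. Over the natural numbers with
the successor relation, such entailments are decidable without disequations
and undecidable with a single one. The counterexample uses one existential
variable of the right-hand side that is tied neither to the heap nor to a free
variable. When there is no such variable, we eliminate equations and
disequations in polynomial time, over every theory. This transformation
preserves validity but changes the heaps. If models must be preserved, then
$O(n^2)$ rules with equations may require $2^{\Omega(n\log n)}$ established
rules without them.
\end{abstract}

\section{Introduction}

Separation Logic \cite{Rey02} describes the shape of a heap by inductive rules.
The usual example is the nonempty list segment:
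\begin{equation}\label{eq:ls}
\ls(x,y) \Leftarrow x \mapsto (y) \qquad
\ls(x,y) \Leftarrow \exists x'.~ x \mapsto (x') * \ls(x',y).
\end{equation}
Rules and formulas may also contain equations, disequations and atoms from a
theory of locations. If locations are natural numbers and $S(u,v)$ means
$v=u+1$, then $\exists u,v.~\ls(x,u) * u\mapsto(v) * \ls(v,y) * S(u,v)$
describes a list in which two consecutive cells have adjacent addresses.

When equality is the only theory, entailment is decidable for rules that are
\emph{progressing}, \emph{connected} and \emph{established} \cite{IRS13}, and
it is $2$-$\mathsf{EXPTIME}$-complete \cite{PMZ20,EIP20}. Echenim and Peltier
\cite{EP22} give two results on this fragment in the presence of a theory.
Their Theorem~9 shows that entailment is undecidable for many relations $S$,
including the successor, if the complement of $S$ is also available. Their
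Theorem~13, which is also Theorem~42 of \cite{EP22b}, states that over any
theory an entailment can be turned into an equivalent one with no equation, no
disequation and no new theory predicate. The transformation takes exponential
time, as does the earlier normalization in \cite{EIP21}. We know of no faster
transformation for arbitrary theories, and of no earlier counterexample.

In this paper we determine how far the second result can be pushed. First, we
show that it is false as stated, and that no other algorithm can replace the one
in \cite{EP22} (Corollary~\ref{cor:noelim}). The theory is one of the examples
of \cite{EP22}, the successor relation on $\Nat$, taken without its complement.
Entailment is then undecidable with a single disequation, even if the only rules
are those in~(\ref{eq:ls}) (Theorem~\ref{theo:undec}). Without disequations it
is decidable, for all rules of the fragment (Theorem~\ref{theo:dec}). The gap
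comes from the formula $\exists z.~S(u,z) * z\not\approx v$, which defines the
complement of $S$ through a location that need not occur in the heap.

Second, we show that such variables are the only obstacle, and that in their
absence the exponential cost is unnecessary. We call a sequent \emph{anchored}
if equations tie each existential variable of its right-hand side to the heap or
to a free variable. For anchored sequents, equations and disequations can be
eliminated in polynomial time, by an algorithm that does not depend on the
theory (Theorem~\ref{theo:elim}). The algorithm adds auxiliary cells to the
heaps. It cannot be replaced by a polynomial one that preserves models
(Proposition~\ref{prop:bell}).

Several of our tools come from earlier work. Letting the right-hand side list
the possible errors in an encoded computation is a standard method
\cite{NSV04,EP22}. Undecidability for quantified list properties with data or
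arithmetic is known in richer logics \cite{BBL09,RIS17}, and a single
disequation is known to cause undecidability in query answering
\cite{GIKK15}. Our decidability proof combines a homomorphism argument in the
style of \cite{CM77} with a translation into monadic second-order logic that
follows \cite{IRS13}. The elimination procedure uses partial unfoldings, as in
\cite{PMZ20,EIP21,EP22b}, and it stores bits in predicate arguments, as in the
hardness proof of \cite{EIP20}.

\section{Preliminaries}

We work in the framework of \cite{EP22}, which we recall in a form suited to our
proofs.

\paragraph*{Syntax.}
Formulas are built from variables by the grammar
\[
\phi := \emp \mid x\mapsto(y_1,\dots,y_\kappa) \mid p(x_1,\dots,x_k) \mid
\phi\vee\phi \mid \phi*\phi \mid \exists x.~\phi.
\]
The number $\kappa$ of fields is part of the input. The variable $x$ is the
\emph{source} of the points-to atom $x\mapsto(y_1,\dots,y_\kappa)$. The symbol
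$p$ is either a spatial predicate, giving a \emph{predicate atom}, or a
\emph{$\thy$-predicate}, giving a \emph{$\thy$-atom}. Each $\thy$-predicate
denotes a relation on a countably infinite set $\Loc$ of locations. The
$\thy$-predicates include $\approx$, $\not\approx$ and $\myfalse$, with their
usual meaning. Symbols are words, and their lengths count in the size of an
expression.

\paragraph*{Inductive Rules.}
A \emph{pc-SID} is a finite set $\sid$ of rules
\[
p(x_1,\dots,x_k) \Leftarrow \exists\vec u.~x_1\mapsto(y_1,\dots,y_\kappa)*\gamma.
\]
Here the $x_i$ are distinct and include all free variables of the body, $\gamma$
is a separating conjunction of predicate atoms and $\thy$-atoms, and each
predicate atom in $\gamma$ has some $y_i$ as its first argument. We regard a
points-to atom occurring outside the rules as a predicate atom, defined by the
single rule $\mathtt{pt}(x,\vec y)\Leftarrow x\mapsto\vec y$.

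A \emph{disjunct} of a formula is obtained by keeping one side of each
disjunction and moving the quantifiers to the front. A \emph{complete unfolding}
is obtained from a disjunct by replacing predicate atoms with rule bodies, using
fresh existential variables, until no predicate atom is left.

\paragraph*{Semantics.}
A \emph{structure} $(\st,\hp)$ consists of a store $\st$, which maps variables to
locations, and a heap $\hp$, which is a finite partial map from $\Loc$ to
$\Loc^\kappa$. We identify a cell with its address, and $\locs{\hp}$ is the set
of locations occurring in $\hp$ as addresses or fields. A \emph{derivation} of a
formula in $(\st,\hp)$ is a complete unfolding together with values for its bound
variables, the free ones being evaluated by $\st$. All its $\thy$-atoms must
hold, and its points-to atoms must list the cells of $\hp$, each exactly once.
The structure is a \emph{model} of the formula if there is such a derivation.

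\paragraph*{Establishment.}
Two variables of a complete unfolding are \emph{linked} if they are joined by a
possibly empty chain of its equations. A pc-SID is \emph{established} if, in
every complete unfolding of a predicate atom, every existential variable is
linked to the source of a points-to atom.

\paragraph*{Sequents.}
A sequent has the form $\phi\vdash_\sid\psi_1,\dots,\psi_k$. We often read its
right-hand side as one formula $\psi$, whose disjuncts are those of the $\psi_i$.
A \emph{countermodel} is a model of $\phi$ that has an injective store and is not
a model of $\psi$. The sequent is \emph{valid} if there is no countermodel, and
two sequents are \emph{equivalent} if both are valid or neither is. It is
\emph{established} if $\sid$ is. As in \cite[Definition~7]{EP22}, this puts no
condition on the quantifiers of $\phi$ and $\psi$.

\begin{definition}
An established sequent is \emph{anchored} if every variable occurring in an atom
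of a complete unfolding of its right-hand side is linked to a free variable or to
a variable occurring in a points-to atom.
\end{definition}

For example, an established sequent with a quantifier-free right-hand side is
anchored. The size of a sequent includes that of its rules, and is taken to be
greater than $\kappa$.

In a derivation, rule applications correspond bijectively to cells. They thus
arrange the cells in a forest, in which each cell points to its children. A
variable \emph{lives at} the cell $\ell$ if it is an argument of the atom unfolded
at $\ell$ or is introduced at $\ell$. The \emph{bag} $\beta(\ell)$ is the set of
values of these variables. It contains $\ell$ and the fields of $\ell$. A location
is \emph{global} if it is the value of a free variable of the sequent or of a
variable of the chosen disjunct. The size of the sequent bounds both the number
of global locations and the cardinality of each bag.

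\begin{lemma}\label{lem:bags}
Consider a derivation over an established pc-SID, and a non-global location $a$
that belongs to some bag. Then $a\in\dom{\hp}$, and the cells whose bags contain
$a$ form a connected part of the forest.
\end{lemma}
\begin{proof}
Every variable with value $a$ is introduced by a rule, so the cells at which it
lives form a connected set. By establishment, it is linked to the source of a
points-to atom. All variables of the chain have value $a$, consecutive ones live
at a common cell, and the last one lives at the cell $a$. \qed
\end{proof}

\section{An Undecidability Result With One Disequation}

This section proves the first half of the counterexample. It applies in
particular to the successor function on $\Nat$.

\begin{theorem}\label{theo:undec}
Let $S$ denote the graph of an injective function $f:\Loc\to\Loc$ without fixed
points, let $\kappa=1$, and let $\sid$ consist of the rules~(\ref{eq:ls}).
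Validity is undecidable for sequents
\[
\ls(x,y)\vdash_\sid \psi_0,\ \exists u,v,z.~(\psi_1 * S(u,z) * z\not\approx v)
\]
such that $S$ is the only $\thy$-predicate in $\psi_0$ and $\psi_1$, and every
existential variable of a complete unfolding, except $z$, is the source of a
points-to atom.
\end{theorem}
\begin{proof}
The heaps satisfying $\ls(x,y)$ are the sets
$\{(\ell_i,\ell_{i+1})\mid 0\le i<N\}$ with $N\ge1$, where
$\ell_0,\dots,\ell_{N-1}$ are distinct, $\ell_0=\st(x)$ and $\ell_N=\st(y)$. We call
$0,\dots,N-1$ the \emph{positions}. There is an \emph{edge} $i\edge j$ if $i$ and
$j$ are positions and $f(\ell_i)=\ell_j$.

\smallskip\noindent\textbf{Step 1.}
We describe what the right-hand side can express. A \emph{pattern} asserts that
there are positions $i_1,\dots,i_k$ ($k\ge1$) satisfying a conjunction of edges
and a Boolean combination $C$ of conditions $i<j$, $j=i+1$, $i=0$ and $i=N-1$. A
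\emph{negative pattern} asserts in addition that $i_1\edge i_2$ fails. In that
case $C$ must imply that $i_1$ and $i_2$ are distinct and nonzero.

An \emph{arrangement} specifies which of $i_1,\dots,i_k$ coincide, how the
distinct ones are ordered, and which of the gaps before, between and after them
are empty. It determines the truth value of $C$. Name the distinct positions, in
increasing order, by variables $w_1,\dots,w_d$, and let $w_{d+1}$ be $y$. We form
the separating conjunction of the following formulas:
\begin{itemize}
\item $\ls(x,w_1)$ if the first gap is nonempty (otherwise $w_1$ is taken to be
$x$);
\item for $1\le t\le d$, the atom $w_t\mapsto(w_{t+1})$ if the gap after $w_t$ is
empty, and $\exists w'.~w_t\mapsto(w')*\ls(w',w_{t+1})$ otherwise;
\item an $S$-atom for each required edge.
\end{itemize}
The spatial atoms describe a walk from $\ell_0$ that visits each cell once. This
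walk must be $\ell_0,\dots,\ell_{N-1}$, so the formula expresses exactly the
arrangement and the edges.

Hence any finite disjunction of patterns is expressed by a formula $\psi_0$: we
quantify the $w_t$ other than $x$ and $y$, and take the disjunction over all
arrangements satisfying $C$. Negative patterns yield $\psi_1$ in the same way,
except that $i_1$ and $i_2$ are named $u$ and $v$ and are left free. Since
$\exists z.~S(u,z)*z\not\approx v$ means $f(u)\ne v$, a sequent of the required
form can forbid any finite set of patterns and negative patterns in its
countermodels.

\smallskip\noindent\textbf{Step 2.}
We reduce from the halting problem for $2$-tag systems \cite{CM64}. Such a system
has letters $1,\dots,m$, an initial word, and a nonempty word $P(a)$ for each
letter $a\neq m$. If the current word has length at least $2$ and begins with
$a\ne m$, then a step deletes its first two letters and appends $P(a)$. Otherwise
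the system halts. Whether a given system halts is undecidable.

Let $\lambda_0\lambda_1\cdots$ be the initial word followed by all appended
letters. After $t$ steps the word is $\lambda_{2t}\cdots\lambda_{e_t-1}$, where
$e_t\ge2t$ and the sequence $(e_t)$ is strictly increasing. Put $b=m+4$. We
represent time $t$ by a \emph{long edge} and the letter $\lambda_k$ by a
\emph{short edge}, namely
\[
be_t+2\edge 2bt+1 \qquad\text{and}\qquad bk+3\edge bk+3+\lambda_k.
\]
Consider the following conditions on a list.
\begin{description}
\item[$(I)$] The long edge of time $0$ and the short edges for $k<e_0$ are present.
\item[$(T_a)$] (For $a\ne m$, with $P(a)=p_0\cdots p_{l-1}$.) For all positions
$i,j$ such that $j>i+2b$, $j\edge i$ and $i+2\edge i+2+a$, we have
\[
j+bl\edge i+2b \qquad\text{and}\qquad j+bk+1\edge j+bk+1+p_k\quad(0\le k<l).
\]
\end{description}
A condition can fail in two ways. Either the largest number it mentions, which is
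$be_0+2$ or $j+bl$, is not a position, or it is a position and a required edge is
missing. Terms such as $j+c$ can be named by chains of consecutive positions. So
the first case is a finite disjunction of patterns, and the second is a finite
disjunction of negative patterns. By Step~1 we can compute a sequent of the
required form whose countermodels are the lists, with injective stores, that
satisfy $(I)$ and all $(T_a)$.

\smallskip\noindent\textbf{Step 3.}
We show that there is such a list iff the system halts. For $i=2bt+1$ and
$j=be_t+2$, the inequality $j>i+2b$ says that the word at time $t$ has length at
least $2$. Moreover, $i+2$ is the origin of the short edge of $\lambda_{2t}$. For
$a=\lambda_{2t}$, the conclusion of $(T_a)$ consists of the long edge of time $t+1$
and the short edges for $e_t\le k<e_{t+1}$. If the system never halts, then by
induction the conditions imply $N>be_t$ for all $t$, which is impossible.

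Suppose that it halts after $t_0$ steps, and let $N=be_{t_0}+3$. We prescribe the
long edges for $t\le t_0$ and the short edges for $k<e_{t_0}$. No two of them share
a position, as one sees from the residues modulo $b$ and from the fact that
$(e_t)$ increases. We choose locations for one prescribed edge, or one remaining
position, at a time. An edge receives a pair $(\ell,f(\ell))$. The new locations
must differ from all earlier ones and from their images and preimages under $f$.
This excludes finitely many $\ell$, because $f$ is injective. Finally, $\st(y)$ is a
fresh location.

The resulting list has all prescribed edges, and any other edge is the reverse of
a prescribed one. So $(I)$ holds. If $j\edge i$ and $j>i+2b$, then this edge is the
long edge of some time $t$ at which the word has length at least $2$. The only edge
leaving $i+2$ is the short edge of $\lambda_{2t}$. Thus the premise of $(T_a)$
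implies $\lambda_{2t}=a\ne m$. Then $t<t_0$, and the edges in the conclusion are
prescribed. \qed
\end{proof}

\section{A Decidability Result Without Disequations}

A formula without disequations remains true when adjacencies between locations are
added. A countermodel may therefore be spread out until only the adjacencies
required by the left-hand side remain. Some care is needed, because the right-hand
side can inspect locations outside the heap and can detect that a location is not
close to $0$.

\begin{theorem}\label{theo:dec}
Let $\Loc=\Nat$ and let $S$ denote the successor relation. Validity is decidable
for established sequents, anchored or not, whose $\thy$-predicates are among $S$,
$\approx$ and $\myfalse$.
\end{theorem}
\begin{proof}
We use the following result \cite{Cou90,CE12}: given $k$ and a monadic
second-order (MSO) sentence over a finite relational signature, one can decide
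whether the sentence has a finite model of treewidth at most $k$.

Let $\phi\vdash_\sid\psi$ have size $n$ and free variables $\vec x$. A \emph{frame}
is a tuple $(D,E,o,\st,\hp)$, where $(D,E)$ is a finite disjoint union of directed
paths, $o$ is the first vertex of one of them, $\st$ maps $\vec x$ injectively into
$D$, and $\hp$ is a heap over $D$. Formulas are evaluated in a frame by letting
variables range over $D$ and reading $S$ as $E$. The \emph{core} is
$\locs{\hp}\cup\st(\vec x)$. The frame is \emph{padded} if
\begin{itemize}
\item $n$ edges can be followed forwards from $o$ and from each core element, and
\item $n$ edges can be followed backwards from each core element that is not on the
path of $o$.
\end{itemize}
A \emph{witness} is a padded frame that satisfies $\phi$ and not $\psi$.

\smallskip\noindent\textbf{Step 1.}
If there is a witness, then the sequent is not valid. Embed $D$ in $\Nat$ so that
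$o$ is $0$ and the paths are pairwise non-adjacent intervals. Then $E$ is the
restriction of $S$ to $D$. By padding, $D$ contains $0,\dots,n$ and all natural
numbers at distance at most $n$ from the core. Extend $\st$ to an injective store.
The structure $(\st,\hp)$ is a model of $\phi$.

Suppose that it has a derivation of $\psi$. Let $U$ consist of the core and the
values used in this derivation. By Lemma~\ref{lem:bags}, at most $n$ elements of $U$
lie outside the core. Split $U$ into maximal intervals. An interval that meets the
core lies within distance $n$ of it, hence in $D$, and we leave it in place. Any
other interval has at most $n$ elements, and we translate it so that it starts at
$0$. This defines a map $U\to D$ that fixes the core and sends $S$ into $E$. As there
are no disequations, it yields a derivation of $\psi$ in the frame, a contradiction.

\smallskip\noindent\textbf{Step 2.}
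If the sequent is not valid, then there is a witness of treewidth at most $3n$. Take
a countermodel $(\st,\hp)$ and a derivation of $\phi$ in it. Let $G$ consist of the
global locations and the numbers $0,\dots,n$, and let $D_0$ be the union of $G$ and
all bags. Let $E_0$ consist of the pairs asserted by the $S$-atoms of the derivation
and the pairs $(i,i+1)$ for $i<n$. Then $(D_0,E_0)$ is a disjoint union of paths.
Append $n$ new vertices to each path, and prepend $n$ new vertices to each path other
than that of $o=0$. This gives a padded frame $(D,E,o,\st,\hp)$ satisfying $\phi$.

Every path of $(D_0,E_0)$ other than that of $0$ starts above $n$. So the identity on
$D_0$ extends to a map $D\to\Nat$, not necessarily injective, that sends $E$ into $S$.
This map fixes the core. It would turn a derivation of $\psi$ in the frame into one in
the countermodel, so the frame is a witness.

Join the trees of the derivation under a new root with bag $G$, and add $G$ to all
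other bags. By Lemma~\ref{lem:bags}, this is a tree decomposition of $(D_0,E_0,\hp)$
whose bags have at most $3n+1$ elements. The new vertices form pendant paths, which
only need bags of size $2$.

\smallskip\noindent\textbf{Step 3.}
It remains to compute an MSO sentence that defines the witnesses among finite
structures. Being a padded frame is clearly definable. To express that a formula
holds, we choose one of its finitely many disjuncts, quantify over the values of its
variables, and use set quantifiers to label each cell with a rule. A predicate atom
of the disjunct \emph{designates} the value of its first argument. A predicate atom
in the rule labelling $\ell$ has some $y_i$ as its first argument, and it designates
the $i$-th field of $\ell$, for the least such $i$. We require that each atom
designates a cell labelled with a rule for its predicate, that each cell is designated
exactly once, and that the resulting parent relation is acyclic. Such a labelling
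describes a complete unfolding and a bijection between its rule applications and the
cells.

A \emph{slot} is a variable of the disjunct, or a pair $(\ell,v)$ where $v$ is a
variable of the rule labelling $\ell$. Join two slots if one is passed as the argument
for the other, or if they are the two sides of an equation. A set of slots is coded by
a fixed number of sets of cells and Booleans, so the connected components are MSO
definable. Some slots have prescribed values: the variables of the disjunct have their
chosen values, and the variables in the points-to atom at $\ell$ must match the cell
$\ell$. By establishment, each component contains such a slot. We require that all
prescriptions in a component agree, which gives the component a value. We also require
that the values of the arguments of each $S$-atom are related by $E$, and that
$\myfalse$ is not used. These conditions hold exactly when the labelling comes from a
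derivation. \qed
\end{proof}

Theorems \ref{theo:undec} and \ref{theo:dec} together refute
\cite[Theorem~13]{EP22}.

\begin{corollary}\label{cor:noelim}
Over $\Nat$ with the successor relation $S$, no algorithm transforms every
established sequent with $\thy$-predicates in $\{S,\not\approx\}$ into an equivalent
established sequent with $\thy$-predicates in $\{S,\approx,\myfalse\}$. This holds even
if the input has only one disequation and the algorithm may change $\kappa$.
\end{corollary}

\begin{example}
The sequent $\emp\vdash\exists z.~S(x,z)*z\not\approx y$ shows where the proof in
\cite{EP22} breaks down. It has a countermodel with $x=0$ and $y=1$. Step~4 of that
proof allocates the free variables on both sides and then deletes the disequations, on
the ground that all variables are now allocated. But establishment only concerns
variables quantified in rules. The variable $z$ stays unallocated, and the resulting
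sequent is valid.
\end{example}

\section{Eliminating Equations and Disequations in Polynomial Time}

We now return to an arbitrary theory. We first pass to a system in which distinct
variables always denote distinct locations, so that equality can be decided
syntactically. This system has exponentially many rules, and we never write it down.
Instead we write a small interpreter for it, whose computation is laid out on auxiliary
cells. Throughout the section, $r$ is a fixed variable.

\begin{definition}
A structure $(\st,\hp)$ is \emph{$w$-thin} if $\locs{\hp}=\dom{\hp}$ and its cells can be
arranged in a tree with root $\st(r)$ such that each cell points to its children and, for
each subtree, at most $w$ locations occur both in a cell of the subtree and in a cell
outside it. A derivation is \emph{internal} if all its global locations belong to
$\locs{\hp}$.
\end{definition}

The next notion strengthens the $\mathit{alloc}$-compatibility of \cite{EP22}.

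\begin{definition}
Suppose that the name of each predicate specifies a set of \emph{owned} argument
positions, containing the first. A rule is \emph{tight} if it has no equation or
disequation, each of its predicate atoms has pairwise distinct arguments, and the set
formed by its owned parameters and its existential variables is the disjoint union of
$\{x_1\}$ and the sets of owned arguments of the atoms in its body. A pc-SID is tight if
all its rules are.
\end{definition}

By induction, in a complete unfolding of a tight atom with distinct arguments, the
sources of the points-to atoms are exactly the owned arguments and the existential
variables. So if $A$ is unary, every variable in a derivation of $A(r)$ is a source, and
\emph{distinct variables have distinct values}. Moreover, a variable occurring both
inside and outside a subtree of the derivation is an argument of the atom at the root of
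that subtree. Hence \emph{all models of $A(r)$ are $W$-thin}, if $W$ bounds the arities.

\begin{lemma}\label{lem:tight}
Let $\chi$ be a formula with only $r$ free, over an established pc-SID $\sid$. Let $m$ be
their total size and let $w\in\Nat$. There is a tight pc-SID $\sidQ$ with a unary
predicate $A$, using no new $\thy$-predicate, such that:
\begin{enumerate}
\item every model of $A(r)$ is a model of $\chi$;
\item every $w$-thin structure with an internal derivation of $\chi$ is a model of $A(r)$;
\item the rules of $\sidQ$ have size polynomial in $m+w$ and, given $\chi$, $\sid$ and $w$,
can be recognized in nondeterministic time polynomial in $m+w$.
\end{enumerate}
\end{lemma}
\begin{proof}
A \emph{context} $(\alpha;\Delta)$ consists of a predicate atom $\alpha$ over $\sid$, its
head, and a multiset $\Delta$ of such atoms, its holes. In a multiset of contexts,
\emph{plugging} replaces two members $(\alpha;\Delta+\{\alpha'\})$ and $(\alpha';\Delta')$
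by $(\alpha;\Delta+\Delta')$.

Besides $A$, the system $\sidQ$ has a predicate $B_{k,O,\Lambda}$ for each arity
$k\le m(w+1)$, each set $O$ of owned positions, and each multiset $\Lambda$ of contexts
over $x_1,\dots,x_k$ with at most $m+w$ atoms in total. The \emph{contexts of} an atom
$B_{k,O,\Lambda}(\vec z)$ are obtained from $\Lambda$ by substituting $\vec z$ for
$x_1,\dots,x_k$. Up to renaming of variables, $\sidQ$ consists of the tight rules
\[
H\Leftarrow\exists\vec u.~x_1\mapsto\vec y*\theta*H_1*\dots*H_j,
\]
where $\theta$ is a conjunction of $\thy$-atoms and the $H_i$ are atoms of predicates other
than $A$ with first arguments in $\vec y$, that are justified as follows. There is a rule
of $\sid$, with head $\alpha$ and multiset of body predicate atoms $\Delta$, and there is a
map $\sigma$ from all its variables to those of the new rule, such that:
\begin{itemize}
\item[(a)] $\sigma$ turns its points-to atom into $x_1\mapsto\vec y$;
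\item[(b)] $\sigma$ identifies the two sides of each of its equations and of none of its
disequations, and turns its remaining $\thy$-atoms into $\theta$;
\item[(c)] the contexts of $H$ can be obtained by plugging from the multiset formed by
$(\alpha\sigma;\Delta\sigma)$ and the contexts of $H_1,\dots,H_j$.
\end{itemize}
If $H$ is $A(x_1)$, we also choose a disjunct of $\chi$ and extend $\sigma$ to its variables,
with $\sigma(r)=x_1$. Then (b) also covers the $\thy$-atoms of the disjunct, and in (c) the
contexts of $H$ are the $(\alpha'\sigma;\emptyset)$, for the predicate atoms $\alpha'$ of the
disjunct.

Tightness gives $j\le\kappa$ and makes every existential variable an argument of some $H_i$.
So rules and justifications have polynomial size, which proves Item~3.

For Item~1, take a derivation of $A(r)$. Each of its steps comes with an instance of a rule
of $\sid$. By induction from the leaves, using (c), the instances at and below an atom can be
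assembled into trees, one for each context of that atom, with every instance used once. Each
tree unfolds the head of its context and leaves exactly the holes unexpanded. At the root we
obtain a complete unfolding of $\chi$, with its variables mapped to variables of the given
derivation. Give each variable the value of its image. By (a), the points-to atoms list the
heap. By (b), all $\thy$-atoms hold; for disequations we use that distinct variables of the
given derivation have distinct values.

For Item~2, let $T$ be a tree witnessing thinness, with root $\rho=\st(r)$, and let $F$ be the
forest of an internal derivation of $\chi$. The two need not be related. Add all global
locations to $\beta(\rho)$. Every element $a$ of a bag is allocated, and $a\in\beta(a)$. Let
$C_\ell$ be the set of cells in the subtree of $T$ at $\ell$. Put $X_\rho=\{\rho\}$. For
$\ell\ne\rho$, let $X_\ell$ be the set of locations that lie both in the bag of a cell in
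$C_\ell$ and in the bag of a cell outside $C_\ell$. We have $\ell\in X_\ell$, because the parent
of $\ell$ in $T$ points to $\ell$.

Fix $\ell\neq\rho$, and call an edge of $F$ \emph{crossing} if exactly one of its ends is in
$C_\ell$. The child end of such an edge occurs in cells on both sides, so there are at most $w$
crossing edges. By Lemma~\ref{lem:bags}, a non-global element of $X_\ell$ lies in the bags of
both ends of a crossing edge. Hence $|X_\ell|\le m(w+1)$.

From now on we use locations as variable names. Each connected component of the restriction of
$F$ to $C_\ell$ gives a context. Its head is the atom unfolded at the top cell of the component,
and its holes are the atoms unfolded at the $F$-children of the component outside $C_\ell$. Each
of these atoms comes from a crossing edge or from the disjunct of $\chi$. So there are at most
$m+w$ of them, and their arguments lie in $X_\ell$. Let $H_\ell$ be the atom with these contexts,
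with arguments $X_\ell$ listed with $\ell$ first, and with owned arguments $X_\ell\cap C_\ell$.
Let $H_\rho=A(\rho)$.

Let $\ell$ be any cell, with children $\ell_1,\dots,\ell_j$ in $T$, and put
$V=X_\ell\cup\beta(\ell)\cup\bigcup_i X_{\ell_i}$. Consider the rule with head $H_\ell$,
existential variables $V\setminus X_\ell$, the cell $\ell$ as points-to atom, body atoms
$H_{\ell_i}$, and $\theta$ given by (b), where $\sigma$ assigns to variables their values in the
derivation. It satisfies (a) and (b). It satisfies (c), because the components of $F$ on
$C_\ell$ arise from $\{\ell\}$ and the components on the $C_{\ell_i}$ by adding the edges of $F$
between them.

It remains to check tightness. Every $a\in V$ lies in the bag of a cell in $C_\ell$. If
$a\notin C_\ell$, then $a\in X_\ell$, since $a\in\beta(a)$. So the owned parameters and the
existential variables together form $V\cap C_\ell$. Every $a\in V$ also lies in the bag of a cell
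outside $C_{\ell_i}$, which gives $V\cap C_{\ell_i}=X_{\ell_i}\cap C_{\ell_i}$. Since $C_\ell$ is the
disjoint union of $\{\ell\}$ and the $C_{\ell_i}$, the rule is tight and belongs to $\sidQ$. By
induction on $T$, the restriction of the heap to $C_\ell$ satisfies $H_\ell$. \qed
\end{proof}

\begin{lemma}\label{lem:interp}
Let $\sidQ$ be a tight pc-SID with $K\ge1$ fields and unary predicates $A$ and $B$. Suppose that it
is described by its list of $\thy$-predicates and by a nondeterministic Turing machine accepting
exactly its rules, with a bound $W$, written in unary, on $K$, on the sizes of rules and names, and
on the running time. From this description one can compute in polynomial time an established
sequent equivalent to $A(r)\vdash_\sidQ B(r)$ that has $\kappa=4$ and uses only $\thy$-predicates
from the list.
\end{lemma}
\begin{proof}
\textbf{Step 1.}
We define a small programming language. A \emph{program} is a finite graph of control states, with a
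start state and a final state, whose edges carry instructions. It is executed by \emph{threads}. A
thread has bits, registers holding variables, an \emph{address}, which is a variable, and a
\emph{list} of at most $W$ variables that remain to be allocated. The instructions are:
\begin{itemize}
\item $\mathtt{skip}$, setting a bit to $0$ or $1$, copying one register to another, and swapping two
adjacent entries of the list;
\item $\mathtt{test}~b=0$ and $\mathtt{test}~b=1$, which block if the bit $b$ has the other value;
\item $\mathtt{new}~v$, which puts a fresh variable in the register $v$ and at the end of the list;
\item $\mathtt{assert}~p(v_1,\dots,v_k)$, which records a $\thy$-atom on the contents of these registers;
\item $\mathtt{emit}~v$, which outputs the content of $v$;
\item $\mathtt{call}~j$, with $j\ge1$, which removes the first $j$ entries $o_1,\dots,o_j$ from the list,
outputs $o_1$, and launches a thread in the start state with address $o_1$, list $o_2,\dots,o_j$, and a
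copy of the bits and registers.
\end{itemize}
A \emph{run of period $M$} has finitely many threads. Each of them executes exactly $KM$ instructions,
produces outputs exactly at times $M,2M,\dots,KM$, and ends in the final state with an empty list. The
\emph{result} of the run is the separating conjunction of the recorded $\thy$-atoms and of one atom
$x\mapsto(y_1,\dots,y_K)$ per thread, where $x$ is its address and the $y_i$ are its outputs.

We construct a program and a period $M$ with the following property, for $C\in\{A,B\}$. If the first
thread has address $r$, an empty list, $r$ in all registers and the name $C$ in its bits, then the
results of the runs are the complete unfoldings of $C(r)$, with quantifiers omitted.

The invariant is that a thread starts with the name of a predicate in designated bits and its arguments
in designated registers. The address is the first argument, and the list holds the other owned arguments
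in order. The thread guesses a rule for this predicate and checks it by running the given machine. It
copies the arguments to working registers and executes $\mathtt{new}$ for each existential variable. It
asserts each $\thy$-atom after copying its arguments to fixed scratch registers, so that one form of
$\mathtt{assert}$ per $\thy$-predicate suffices. It then treats the $K$ fields in order. If the current
field is the first argument of a body atom that has not been called yet, the thread loads the name and
arguments of that atom, swaps its owned arguments to the front of the list, and calls. Otherwise it emits
the field. By tightness, the required entries are in the list, and the list is empty at the end.

All the bookkeeping, including which variable of the rule is in which register or list entry, is a
nondeterministic polynomial-time computation. We keep its tape in the bits, and its state and head
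position in the control state. So the program can be built in polynomial time. We put a $\mathtt{skip}$
loop on every state and take for $M$ a polynomial bound on the time needed to reach each output.

\smallskip\noindent\textbf{Step 2.}
We translate the program into rules. Two variables $c_0,c_1$ stand for the bit values. For each control
state $q$, time $1\le t\le KM$ and list length $d\le W$, we introduce a predicate $I_{q,t,d}$. Each edge
from $q$ to $q'$ whose instruction is allowed for $t$ and $d$ gives a rule
\begin{multline*}
I_{q,t,d}(x,\vec o,\vec v,\vec b,c_0,c_1)\Leftarrow \exists x'.~x\mapsto(x',c_0,c_1,c_0)\\
*\,I_{q',t+1,d'}(x',\vec o',\vec v',\vec b',c_0,c_1).
\end{multline*}
Here $\vec o,\vec v,\vec b$ stand for the list, registers and bits, and $\vec o',\vec v',\vec b',d'$
describe them after the instruction. The rule is adjusted as follows.
\begin{itemize}
\item For $\mathtt{test}~b=0$, the second field is the parameter $b$. For $\mathtt{test}~b=1$, the third
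field is $b$.
\item For $\mathtt{new}$, the fresh variable is existentially quantified. For $\mathtt{assert}$, the
$\thy$-atom is added to the body.
\item For $\mathtt{emit}$ and $\mathtt{call}$, the fourth field is the output. For $\mathtt{call}~j$, the
body also contains $I_{\mathit{start},1,j-1}(o_1,\dots,o_j,\vec v,\vec b,c_0,c_1)$.
\item For $t=KM$, the rule is present only if $q'$ is final and $d'=0$. The quantifier $\exists x'$ and
the atom $I_{q',t+1,d'}(\dots)$ are dropped, and the first field is $c_0$.
\end{itemize}
These rules form a pc-SID of polynomial size. By induction, $x$ and all members of $\vec o$ are sources
of points-to atoms in every complete unfolding of $I_{q,t,d}(x,\vec o,\dots)$. Every existential variable
is passed on in one of these positions, so the rules are established.

For $C\in\{A,B\}$, let $J_C$ be the atom describing the first thread. Its variables are $r,c_0,c_1$. In an
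unfolding of $J_C$, every bit argument is $c_0$ or $c_1$. The complete unfoldings correspond to the runs,
except that a failed test does not block. Instead, it produces a points-to atom whose second and third
fields are equal. In all other points-to atoms these fields are $c_0$ and $c_1$. We call a cell
\emph{faulty} if its second and third fields are equal.

To detect faulty cells we add a primed copy of each predicate. Its rules are obtained from the rules above
in two ways. Either we prime the head and exactly one predicate atom of the body, or we take a test rule,
prime only its head, and replace the tested parameter in the points-to atom by the wrong one of $c_0,c_1$.
These rules are established for the same reason as before. Every model of the primed atom $J'_A$ has a
faulty cell. Conversely, a model of $J_A$ with an injective store and a faulty cell satisfies $J'_A$: it
suffices to prime the branch leading to a failed test.

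\smallskip\noindent\textbf{Step 3.}
We show that $J_A\vdash J_B,J'_A$ is equivalent to $A(r)\vdash_\sidQ B(r)$. Fix an injective store $\st$. An
\emph{expansion} of a heap $\hp$ replaces each cell $\ell\mapsto(\ell_1,\dots,\ell_K)$ by a chain of $KM$
cells that starts at $\ell$ and is linked through the first field. The added addresses are distinct and
outside $\dom{\hp}$. The fourth field of the $iM$-th cell is $\ell_i$, all third fields are $\st(c_1)$, and
all remaining fields are $\st(c_0)$. By Steps 1 and~2, a heap without faulty cells satisfies $J_C$ iff it is
an expansion of a heap satisfying $C(r)$.

Models of $A(r)$ and of $B(r)$ are thin. A thin heap can be read off any of its expansions, by following
chains of length $KM$ from $\st(r)$ and then from the fields found. So an expansion of a model of $A(r)$
satisfies $J_B$ iff that model satisfies $B(r)$. The countermodels of $J_A\vdash J_B,J'_A$ are therefore
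exactly the expansions of the countermodels of $A(r)\vdash_\sidQ B(r)$. Expansions exist because $\Loc$ is
infinite. \qed
\end{proof}

\begin{theorem}\label{theo:elim}
There is a polynomial-time algorithm that transforms every anchored established sequent into an equivalent
established sequent with $\kappa=4$ and with no equation, no disequation and no new $\thy$-predicate. The
algorithm does not depend on the interpretation of the $\thy$-predicates. It is also correct on established
sequents that are not anchored, if their $\thy$-predicates are among $\approx$, $\not\approx$ and $\myfalse$.
\end{theorem}
\begin{proof}
Let $\phi\vdash_\sid\psi$ have size $n$ and free variables $\vec x$. Write $\phi$ as $\exists\vec w.~\phi_0$,
where $\phi_0$ is quantifier-free and $\vec w$ does not occur in $\psi$.

\smallskip\noindent\textbf{Step 1.}
We record the store in a new root cell and, as in \cite{EP22}, allocate dummy cells for the dangling
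locations. Let $\vec g=(\vec x,\vec w)$, let $\vec e$ be a vector of $n$ fresh variables, assume that $r$ is
fresh, and put $K=2n+1$. We \emph{pad} every atom $x\mapsto\vec y$ of $\phi_0$, $\psi$ and $\sid$ to the atom
$x\mapsto(\vec y,x,\dots,x)$ with $K>\kappa$ fields. Let $\delta$ be the conjunction of the disequations
between distinct members of $\vec x$ and of all $e\not\approx g$ with $e\in\vec e$, $g\in\vec g$. We define
\begin{align*}
\Theta={}& r\mapsto(\vec g,\vec e,r,\dots,r)*\delta\\
&*\Sep_{g\in\vec g}\bigl(\emp\vee g\mapsto(r,\dots,r)\bigr)*\Sep_{e\in\vec e}e\mapsto(r,\dots,r),
\end{align*}
and, using the padded formulas and rules, $\hat\phi=\exists\vec g,\vec e.~\Theta*\phi_0$ and
$\hat\psi=\exists\vec g,\vec e.~\Theta*\psi$. Every derivation of $\hat\phi$ is internal.

Take a model of $\hat\phi$, and let $\rho$ be the value of $r$. Each cell other than $\rho$ is either
\emph{dummy}, with last field $\rho$, or \emph{proper}, with its own address as last field. The cell $\rho$
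determines the values of $\vec g$ and $\vec e$. Let $\st$ be an injective store with these values on $\vec x$,
and let $\hp$ consist of the proper cells without their padding. In any derivation of $\hat\phi$ or
$\hat\psi$ in this model, $\Theta$ accounts for exactly $\rho$ and the dummy cells. Hence $(\st,\hp)$ is a model
of $\phi$, and it is a model of $\psi$ iff the given structure is a model of $\hat\psi$.

\smallskip\noindent\textbf{Step 2.}
We show that if the sequent is valid, then every model of $\hat\phi$ has an internal derivation of $\hat\psi$.
Take a derivation of $\psi$ in the structure $(\st,\hp)$ of Step~1, and let $Y=\locs{\hp}\cup\st(\vec x)$.

If the sequent is anchored, all variables that occur in atoms of the unfolding have values in $Y$. The others
may be given the value $\rho$. Together with the derivation of $\Theta$, this is an internal derivation of
$\hat\psi$.

Suppose instead that the only $\thy$-predicates are $\approx$, $\not\approx$ and $\myfalse$. By
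Lemma~\ref{lem:bags}, every location in $Y$ is a proper cell or a value of $\vec g$. So the $n$ distinct values
of $\vec e$ lie outside $Y$. By the same lemma, the derivation of $\psi$ uses at most $n$ values outside $Y$. A
permutation of $\Loc$ that fixes $Y$ moves them to values of $\vec e$, and we again obtain an internal
derivation.

\smallskip\noindent\textbf{Step 3.}
We show that if the sequent is not valid, then some $2n$-thin model of $\hat\phi$ is not a model of $\hat\psi$.
Take a countermodel and a derivation of $\phi$ in it. Choose distinct fresh values for $r$ and $\vec e$, pad the
cells, and add the root cell $\rho$. Add one dummy cell for each value of $\vec e$ and for each unallocated value
of $\vec g$. This gives a model of $\hat\phi$, which by Step~1 is not a model of $\hat\psi$.

By Lemma~\ref{lem:bags}, all its locations are allocated. Attach the dummy cells and the roots of the derivation
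forest to $\rho$, which points to all of them. The subtree at a proper cell $\ell$ shares with the other cells
only values of $\vec g$ and elements of $\beta(\ell)$, again by Lemma~\ref{lem:bags}. A dummy cell contains only
two locations. So the model is $2n$-thin.

\smallskip\noindent\textbf{Step 4.}
Apply Lemma~\ref{lem:tight} to $\hat\phi$ with $w=2n$. This gives a predicate $A$ and a polynomial bound $W$ on
the arities. Apply the lemma to $\hat\psi$ with $w=W$, using disjoint names, and call the resulting predicate $B$.

If the sequent is valid, every model of $A(r)$ is a $W$-thin model of $\hat\phi$. By Step~2 it has an internal
derivation of $\hat\psi$, so it is a model of $B(r)$. If the sequent is not valid, the structure from Step~3 is a
model of $A(r)$ and not of $B(r)$. Thus the sequent is equivalent to $A(r)\vdash B(r)$. By Item~3 of
Lemma~\ref{lem:tight}, a description of the union of the two tight systems, of the kind required by
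Lemma~\ref{lem:interp}, can be computed in polynomial time. That lemma completes the proof. \qed
\end{proof}

Combining this with Theorem~\ref{theo:dec} gives a second decidable class.

\begin{corollary}\label{cor:anchored}
Over $\Nat$ with the successor relation $S$, validity is decidable for anchored established sequents with
$\thy$-predicates in $\{S,\approx,\not\approx,\myfalse\}$.
\end{corollary}

Finally, Theorem~\ref{theo:elim} cannot be strengthened to preserve the models of predicates. Let
$\mathrm{Bell}(n)=2^{\Theta(n\log n)}$ be the number of partitions of $\{1,\dots,n\}$.

\begin{proposition}\label{prop:bell}
For each $n$ there is an established pc-SID of polynomial size, with $O(n^2)$ rules and no $\thy$-predicate but
$\approx$, that has a unary predicate $p$ with the following property. Every established pc-SID without equations
in which a unary predicate has the same models as $p$ has at least $\mathrm{Bell}(n)$ rules.
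\end{proposition}
\begin{proof}
Let $\kappa=n+1$ and $\vec y=(y_1,\dots,y_n)$. We take the rules
\begin{align*}
p(x)&\Leftarrow\exists x',\vec y.~x\mapsto(x',\vec y)*q_1(x',\vec y),\\
q_i(x,\vec y)&\Leftarrow\exists x'.~x\mapsto(x',\dots,x')*q_{i+1}(x',\vec y)*y_i\approx v,\\
q_{n+1}(x,\vec y)&\Leftarrow x\mapsto(x,\dots,x),
\end{align*}
for $1\le i\le n$ and $v\in\{x,y_1,\dots,y_{i-1}\}$. By induction on $i$, each $y_i$ is linked to a source, so the
rules are established. Every partition of $\{1,\dots,n\}$ occurs as the pattern of equalities among the last $n$
fields of the first cell of some model: choose $v=x$ if $i$ is least in its block, and $v=y_j$ for an earlier
member $j$ of the block otherwise.

Now let $p'$ be a unary predicate of an established pc-SID without equations. Every variable of a complete
unfolding of $p'(x)$ is itself a source, so distinct variables have distinct values. The pattern of equalities in
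the first cell is therefore determined by the first rule applied, and each partition needs its own rule. \qed
\end{proof}

\section{Discussion}

The hypothesis of Theorem~\ref{theo:elim} cannot be relaxed to allow even one exceptional variable, since $z$ is
the only variable that prevents the sequents of Theorem~\ref{theo:undec} from being anchored. The counterexample
does need a theory. When equality is the only one, which is the case used in \cite{EP22b} to reduce to the empty
theory, Theorem~\ref{theo:elim} confirms that elimination is always possible. Our bound concerns the total size of
the output. Unlike \cite{EP22}, we do not bound the size of each output rule in terms of the width of the input
alone.

The undecidability theorem of \cite{EP22} is not contradicted. Theorem~\ref{theo:dec} and
Corollary~\ref{cor:anchored} show that, for the successor, some access to the complement of $S$ is essential to it.
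By Theorem~\ref{theo:undec}, one such access already suffices on plain lists.

We have not determined the complexity of the two decidable classes, and in particular whether they remain in
$2$-$\mathsf{EXPTIME}$.

\end{document}
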